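# Prior Diffusiveness and Regret in Linear Bandits with Comparison Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear bandit in which the player observes only the outcome of a noisy comparison between two actions. For every log-concave prior with second-moment matrix $\Sigma_0$ and every fixed action set of radius $r$, we attain Bayesian regret $\tilde O(\sigma d\sqrt T+dr\sqrt{\operatorname{tr}\Sigma_0})$. This is the bound that Zhu, Duchi and Van Roy proved for numerical rewards, with no exponential or multiplicative dependence on the scale of the prior. For every centered Gaussian prior, we determine the optimal regret on the hardest action set as a function of the spectrum of $\Sigma_0$, up to a dimension-free factor polylogarithmic in $T$. We also determine the minimax regret. It has a $T^{2/3}$ regime and a burn-in larger by a factor of $d$, which shows that neither log-concavity nor knowledge of the prior can be dropped.

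## 1 Introduction

In the linear bandit with comparison feedback, or linear dueling bandit, a player selects at each time $t=0,\dots,T-1$ two actions $A_t,A_t'$, possibly equal, from a fixed compact set $\mathcal A\subset r\mathbb B_2^d$. The player observes the single bit
$$
Y_{t+1}=\operatorname{sign}\big(\theta^\top(A_t-A_t')+\sigma W_{t+1}\big). \tag{1}
$$
Here $\theta$ is unknown, $\sigma>0$, and the $W_t$ are i.i.d. standard Gaussian (the probit model) or standard logistic (the Bradley–Terry model). The player knows $T$, $\sigma$ and the noise law. Both actions count toward the regret
$$
\operatorname{Regret}(T)=\sum_{t=0}^{T-1}\mathbb E\Big[\max_{a\in\mathcal A}\theta^\top a-\tfrac12\theta^\top(A_t+A_t')\Big].
$$
Unless we say otherwise, the expectation includes a draw of $\theta$ from a known prior.

When numerical rewards are observed and $\theta\sim\mathcal N(0,\Sigma_0)$, Zhu, Duchi and Van Roy (2026) bound the regret of Thompson sampling by
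$$
\tilde O\big(\sigma d\sqrt T+r\sqrt d\,\operatorname{tr}(\Sigma_0^{1/2})\big)\le\tilde O\big(\sigma d\sqrt T+dr\sqrt{\operatorname{tr}\Sigma_0}\big). \tag{2}
$$
A diffuse prior therefore costs only an additive burn-in. This is possible because large rewards are easy to measure.

Comparisons do not share that property. If two values differ by much more than $\sigma$, a comparison reveals their order and almost nothing about their distance, so the player cannot measure the regret being incurred. Accordingly, the bounds we know of for model (1) either multiply $\sqrt T$ by a growing function of $r\|\theta\|/\sigma$ or contain a term exponential in this ratio.

We determine how diffusiveness enters the regret under comparisons.

1. For every centered Gaussian prior, we give upper and lower bounds that match up to a factor $O(\log^7(3T))$, for all dimensions, noise levels and horizons (Sections 2 and 4). Relative to the left side of (2), comparisons cost one more additive term, $dr\|\Sigma_0\|_{\rm op}^{1/2}$, which cannot be removed.
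2. The right side of (2) is attainable unchanged for every log-concave prior (Section 5).
3. Without a prior this fails. If only $r\|\theta\|\le B$ is known, the minimax regret contains the further term $\min\{B^{1/3}(\sigma dT)^{2/3},d^2B\}$ (Section 4).

Our policy approximately sorts all actions (Section 3), and uses the posterior mean to decide where to cut the sorted list. Log-concavity makes the expected loss from a cut quadratic in the sorting error.

**Related work.** In this list we suppress logarithms and set $\sigma=1$.

- Saha (2021) and Bengs et al. (2022) prove $\sqrt T$ bounds that scale with the inverse of the smallest slope of the link function. For logistic noise this factor is exponential in $B$.
- Di et al. (2025) reduce the leading term to $dB^{3/2}\sqrt T$. Chen et al. (2025) obtain a sample complexity that scales as $B^8$. These papers and the previous two allow changing action sets, which we do not.
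- Ben Yahmed et al. (2026) obtain the leading rate $d\sqrt T$ for linear utilities, with the inverse slope in a lower-order term. Zhang et al. (2026) study its removal from the leading term for general function classes.
- Kane et al. (2017) introduced inference from differences of consecutive sorted points. Cohen-Addad et al. (2025) apply it to noiseless linear optimization, and also use exact ties to learn a subspace. Our sorting procedure builds on both ideas.
- With numerical rewards, Gales et al. (2022) attain $d\sqrt T+dB$ with no prior. Our separation between Bayesian and minimax burn-in is thus caused by the feedback.

Throughout, $c$ and $C$ denote positive numerical constants, $\|\cdot\|$ is the Euclidean norm, and $L=\log(3T)$.

## 2 Analysis

Let $\theta\sim\mathcal N(0,\Sigma_0)$, where $\Sigma_0$ has eigenvalues $\tau_1^2\ge\dots\ge\tau_d^2>0$. For each scale $0<\lambda\le r\tau_1$, define an effective dimension, an accuracy and a sample size:
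$$
d_\lambda=\sum_{i=1}^d\min\Big\{1,\frac{r^2\tau_i^2}{\lambda^2}\Big\},\qquad
\epsilon_\lambda=\lambda\sqrt{d_\lambda},\qquad
n_\lambda=d_\lambda\Big(1+\frac{\sigma^2}{\lambda^2}\Big).
$$
The regret is governed by
$$
\Psi=\sup_{0<\lambda\le r\tau_1}\min\Big\{T\epsilon_\lambda,\ \ \epsilon_\lambda\sqrt{n_\lambda T},\ \ n_\lambda(\epsilon_\lambda+r\tau_1)\Big\}. \tag{3}
$$

**Theorem 1.** *For every compact $\mathcal A\subset r\mathbb B_2^d$, there is a policy with $\operatorname{Regret}(T)\le CL^7\,\Psi$.*

Theorem 2 gives the matching lower bound $c\Psi$. The following form is easier to compare with (2).

**Corollary 1.** *The same policy satisfies*
$$
\operatorname{Regret}(T)\le CL^7\Big(\sigma d\sqrt T+r\sqrt d\,\operatorname{tr}(\Sigma_0^{1/2})+dr\tau_1\Big)
\le CL^7\Big(\sigma d\sqrt T+dr\sqrt{\operatorname{tr}\Sigma_0}\Big).
$$

*Proof.* If $\lambda\le\sigma$, then $\epsilon_\lambda\sqrt{n_\lambda}=d_\lambda\sqrt{\lambda^2+\sigma^2}\le\sqrt2\,\sigma d$. If $\lambda>\sigma$, then $n_\lambda\le2d_\lambda$, and $\lambda d_\lambda\le r\sum_i\tau_i$ because $\min\{1,x^2\}\le x$. The third entry in (3) is then at most $2r\sqrt d\sum_i\tau_i+2dr\tau_1$. The second inequality is Cauchy–Schwarz. ∎

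Formula (3) reflects the following trade-off. About $n$ comparisons sort the actions to accuracy $\epsilon$. Continuing to explore actions with expected gap up to $G$ costs about $nG$. Discarding the others loses at most $\epsilon$ per round, with probability about $\epsilon/G$. Balancing $nG$ against $T\epsilon^2/G$ gives $\epsilon\sqrt{nT}$. Gaussian tails make it unnecessary to take $G$ much larger than $\epsilon+r\tau_1$.

### 2.1 Proof of Theorem 1

We use three standard facts. The likelihood in (1) is log-concave in $\theta$. Hence a log-concave prior has log-concave posteriors at all bounded stopping times, and their marginals are also log-concave.

- **(F1)** If the prior is $\mathcal N(0,\Gamma)$ with $\Gamma\preceq\lambda^2I$, then $x^\top\theta$ has posterior variance at most $\lambda^2\|x\|^2$ (Brascamp and Lieb, 1976). Applying this to exponential tilts shows that it is sub-Gaussian with that variance proxy.
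- **(F2)** If $\xi$ is a seminorm of a log-concave vector, then $\mathbb P(\xi>u\,\mathbb E\xi)\le2e^{-cu}$ for $u>0$ (Borell, 1974).
- **(F3)** A log-concave density $p$ on $\mathbb R$ with mean $\bar x$ satisfies $p(y)\,|y-\bar x|\le e$. Indeed, $\sup p\le e\,p(\bar x)$ (Fradelizi, 1997), so $p\ge p(y)/e$ between $y$ and $\bar x$.

Write $f(a)=\theta^\top a$. Given a finite set $\mathcal S$, write $g(a)=\max_{\mathcal S}f-f(a)$ for the gap of $a$.

**Definition.** A *ladder* on $\mathcal S$ is a list of *rungs* $q_1,\dots,q_m\in\mathcal S$ together with a map $i:\mathcal S\to\{1,\dots,m\}$ satisfying $i(q_j)=j$. It is *$R$-accurate* if $f(q_1)\ge\dots\ge f(q_m)$ and
$$
|f(a)-f(q_{i(a)})|\le\tfrac13g(a)+R\qquad\text{for all }a\in\mathcal S.
$$

Accuracy gives $\frac23g(a)-R\le g(q_{i(a)})\le\frac43g(a)+R$, which has three consequences:
$$
g(a)=0,\ j\le i(a)\quad\Longrightarrow\quad g(q_j)\le R, \tag{4}
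$$
$$
i(b)\le i(a)\quad\Longrightarrow\quad g(b)\le2g(a)+3R, \tag{5}
$$
$$
i(a)\le j\quad\Longrightarrow\quad g(a)\le\tfrac32\big(f(q_1)-f(q_j)\big)+3R. \tag{6}
$$

We prove the next lemma in Section 3. It involves no prior.

**Lemma 1 (Ladder lemma).** *Let $\mathcal S\subset r\mathbb B_2^d$ be finite and nonempty, let $\Pi$ be an orthogonal projection of rank $k\ge1$, and let $\epsilon>0$ and $0<\delta\le1/3$. Put*
$$
\ell=\log\frac{k(1+\sigma/\epsilon)}{\delta},\qquad \xi=\delta r\|\theta\|+r\|(I-\Pi)\theta\|.
$$
*There is a procedure that always makes at most $C\ell^5(k+\sigma^2k^2/\epsilon^2)$ comparisons within $\mathcal S$ and returns a ladder with at most $Ck\ell$ rungs. For every $\theta$, the ladder is $(\epsilon+20\xi)$-accurate with probability at least $1-\delta$.*

**Scales.** Let $\lambda_j=2^{-j}r\tau_1$, and write $d_j,\epsilon_j,n_j$ for the corresponding quantities. Then
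$$
\epsilon_0=r\sqrt{\operatorname{tr}\Sigma_0}\le\Psi,\qquad \epsilon_{j+1}\ge\epsilon_j/2,\qquad n_j\le n_{j+1}\le16n_j .
$$
Replacing $\mathcal A$ by a finite $r/T$-net costs at most $\epsilon_0$, so we take $\mathcal A$ finite. If $n_0>T$, every policy has regret at most $2T\epsilon_0\le2\Psi$.

Otherwise, let $J$ be the largest $j\le\lceil2\log_2T\rceil$ with $n_j\le T$. For $j\le J$,
$$
n_j\epsilon_j\le\Psi,\qquad \min\{\epsilon_j\sqrt{n_jT},\,n_jr\tau_1\}\le\Psi,\qquad T\epsilon_J\le2\Psi. \tag{7}
$$
The first two inequalities follow from $n_j\le T$. For the third, either $n_{J+1}>T$, so that $T\epsilon_{J+1}\le\Psi$, or $2^J\ge T^2$, so that $\epsilon_J\le\lambda_J\sqrt T\le\epsilon_0/T$.

Let $\Pi_j$ project onto the eigenvectors with $r\tau_i\ge\lambda_j$. Its rank lies between $1$ and $d_j$. For a large numerical constant $C_1$, set
$$
\delta=(3T)^{-3},\qquad R_j=C_1L\epsilon_j,\qquad G_j=2R_j+\min\big\{\epsilon_j\sqrt{T/n_j},\ 4r\tau_1\sqrt L\big\}.
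$$
By (7),
$$
n_jG_j\le CL\Psi. \tag{8}
$$

**The policy.** Start with $\mathcal S_0=\mathcal A$. In phase $j=0,\dots,J$:

1. Build a ladder $q_1,\dots,q_m$ on $\mathcal S_j$, using Lemma 1 with $\Pi_j,\epsilon_j,\delta$.
2. If $j<J$, let $\mu$ be the current posterior mean and let $u$ be the largest index with $\mu^\top(q_1-q_u)\le G_j$. Keep $\mathcal S_{j+1}=\{a\in\mathcal S_j:i(a)\le u\}$.
3. If $j=J$, play $(q_1,q_1)$ for the remaining rounds.

For the analysis we let every phase finish, even past time $T$.

**Decomposition.** Since $d_j\le T$ and $\sigma/\epsilon_j\le\sqrt T$, phase $j$ lasts at most $N_j=CL^5n_j$ rounds. Its error term $\xi_j$ is a seminorm of $\theta$, with $\mathbb E\xi_j\le\delta\epsilon_0+\epsilon_j\le2\epsilon_j$. By (F2), for $C_1$ large enough, ladder $j$ is $R_j$-accurate with probability at least $1-2\delta$.

Let $\mathcal E$ be the event that all ladders are accurate. Then $\mathbb P(\mathcal E^c)\le2(J+1)\delta\le T^{-2}$, and Cauchy–Schwarz gives
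$$
\mathbb E\big[r\|\theta\|\mathbf 1_{\mathcal E^c}\big]\le\epsilon_0/T. \tag{9}
$$

Let $g_j$ denote gaps within $\mathcal S_j$. The largest gap kept by cut $j$ and the value lost by that cut are
$$
D_j=\max_{a\in\mathcal S_{j+1}}g_j(a),\qquad \Delta_j=\max_{\mathcal S_j}f-\max_{\mathcal S_{j+1}}f .
$$
An action in $\mathcal S_j$ has regret $g_j(a)+\sum_{h<j}\Delta_h$. Using (4) for the final action and (9) on $\mathcal E^c$, we obtain
$$
\operatorname{Regret}(T)\le
\underbrace{2N_0\epsilon_0+\sum_{j<J}N_{j+1}\mathbb E[D_j\mathbf 1_{\mathcal E}]}_{(I)}
+\underbrace{T\sum_{j<J}\mathbb E[\Delta_j\mathbf 1_{\mathcal E}]}_{(II)}+TR_J+2\epsilon_0. \tag{10}
$$

#### 2.1.1 Term (I): the cost of exploring

In phase $j$, let $Z=f(q_1)-f(q_u)$. Its posterior mean is at most $G_j$, so $\mathbb EZ\le G_j$. Also $|Z|\le2r\|\theta\|$. By (6) and (9),
$$
\mathbb E[D_j\mathbf 1_{\mathcal E}]\le\tfrac32\mathbb E[Z\mathbf 1_{\mathcal E}]+3R_j\le3G_j+3\epsilon_0/T .
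$$
There are $O(L)$ phases, and $N_{j+1}\le CL^5n_j$. Thus (7) and (8) give $(I)\le CL^7\Psi$.

#### 2.1.2 Term (II): the cost of discarding

The rung $q_1$ is always kept, so $\Delta_j\le R_j$ on $\mathcal E$. If $u=m$, nothing is discarded. Otherwise $X=f(q_1)-f(q_{u+1})$ has posterior mean greater than $G_j$.

If $\Delta_j>0$, a best action of $\mathcal S_j$ was discarded, so its rung index is at least $u+1$. On $\mathcal E$, (4) then gives $0\le X\le R_j$. Therefore
$$
\Delta_j\mathbf 1_{\mathcal E}\le R_j\,\mathbf 1\{u<m,\ 0\le X\le R_j\}.
$$

Suppose first that the minimum in $G_j$ is attained by its first entry. The posterior of $X$ is log-concave and $G_j\ge2R_j$. By (F3), the posterior probability of $0\le X\le R_j$ is at most $2eR_j/G_j$. If the posterior is a point mass, this probability is zero. Since $T\epsilon_j^2\le n_jG_j^2$,
$$
T\,\mathbb E[\Delta_j\mathbf 1_{\mathcal E}]\le\frac{2eTR_j^2}{G_j}\le CL^2n_jG_j. \tag{11}
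$$

In the other case, $G_j-R_j\ge4r\tau_1\sqrt L$. By (F1), $X$ has posterior variance proxy $4r^2\tau_1^2$. The same probability is then at most $e^{-2L}\le1/T$, so $T\,\mathbb E[\Delta_j\mathbf 1_{\mathcal E}]\le R_j$.

Summing over phases and using (8) gives $(II)\le CL^4\Psi$.

#### 2.1.3 Combining the bounds

By (7), $TR_J+2\epsilon_0\le CL\Psi$. Substituting the three bounds into (10) proves Theorem 1. ∎

## 3 The ladder lemma

Differences between actions can be controlled in two ways. A difference smaller than the noise level can be measured. Larger differences cannot be measured cheaply, but along a sorted list they telescope, so their sum is at most the range of the list.

We express each action in terms of these two kinds of differences. We visit the actions in roughly decreasing order of value, so the range of the list is bounded in terms of the current action's gap. The unmeasured part then contributes only a small fraction of that gap.

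We need two auxiliary results. The first is a version of the elliptical potential count (see Gales et al., 2022) that depends on $k$ and not on $d$. Set
$$
V_0=\delta^2r^2\,\Pi+16r^2(I-\Pi),\qquad\text{so that}\qquad\|V_0^{1/2}\theta\|\le4\xi .
$$

**Lemma 2.** *Let $0<\gamma\le1$, $\|z_j\|\le2r$ and $V_j=V_{j-1}+\gamma^2z_jz_j^\top$. If $z_j^\top V_{j-1}^{-1}z_j>1$ for $j=1,\dots,N$, then $N\le Ck\ell/\gamma^2$.*

*Proof.* Each update multiplies the determinant by at least $1+\gamma^2\ge e^{\gamma^2/2}$. By Fischer's inequality, $\det V_N$ is at most the product of the determinants of its blocks on the ranges of $\Pi$ and $I-\Pi$. Apply the arithmetic–geometric mean inequality to the first block and $\log(1+x)\le x$ to the second. This gives
$$
\frac{N\gamma^2}2\le\log\frac{\det V_N}{\det V_0}\le k\log\Big(1+\frac{4N\gamma^2}{k\delta^2}\Big)+\frac{N\gamma^2}4 .
$$
So $x=N\gamma^2/k$ satisfies $x\le4\log(1+4x/\delta^2)$, whence $x\le C\log(1/\delta)$. ∎

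**Lemma 3.** *Let $a,b$ be actions, let $y=f(a)-f(b)$, and let $0<s\le\sigma$.*

*(i) For $0<\delta'<1$, there is a test using $O((\sigma/s)^2\log(2/\delta'))$ comparisons that answers "better", "worse" or "tie". With probability at least $1-\delta'$ it is correct, meaning respectively that $y>s/4$, $y<-s/4$ or $|y|\le s$.*

*(ii) There is a numerical constant $s_0\in(0,1]$ with the following property. If $|y|\le s\le s_0\sigma$ and $\nu\ge1$ is an integer, then $O(\nu^2(\sigma/s)^2)$ comparisons give an estimate of $y$ with bias at most $C2^{-\nu}\sigma$ and sub-Gaussian variance proxy $s^2$.*

*Proof.* Let $F$ be the distribution function of $W_t$, and let $\psi=2F-1$. A comparison has mean $\psi(y/\sigma)$.

For (i), compare the empirical mean with the thresholds $\pm\psi(s/(2\sigma))$. Since $\psi'\ge c$ on $[-1,1]$, Hoeffding's inequality gives the claim.

For (ii), we use the standard device of estimating powers by products of independent samples. The function $\psi$ is analytic and $\psi'(0)>0$. Choose $M\ge1$ such that $\psi^{-1}(w)=\sum_{j\ge1}\alpha_jw^j$ for $|w|\le1/(2M)$, with $|\alpha_j|\le M^j$. Set $s_0=1/(4M)$. Since $|\psi(z)|\le|z|$, the mean $w=\psi(y/\sigma)$ satisfies $|w|\le1/(4M)$.

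Let $U_1,\dots,U_\nu$ be independent averages of $C\nu$ comparisons each, clipped to $[-1/(2M),1/(2M)]$. By Hoeffding's inequality, their common mean $w'$ satisfies $|w'-w|\le2^{-\nu}$. The variable $Z=\sum_{j\le\nu}\alpha_jU_1\cdots U_j$ satisfies $|Z|\le1$ and
$$
|\mathbb EZ-y/\sigma|\le\sum_{j>\nu}4^{-j}+|w'-w|\sum_{j\ge1}jM^j(2M)^{1-j}\le5M2^{-\nu}.
$$
Average $\lceil\sigma^2/s^2\rceil$ independent copies of $\sigma Z$. ∎

### 3.1 Proof of Lemma 1

After rescaling $\epsilon$, it suffices to reach accuracy $12\epsilon+20\xi$. For a large numerical constant $C_2$, set
$$
s=\min\{\epsilon,s_0\sigma\},\qquad \eta=\frac1{36},\qquad\gamma=\min\Big\{1,\frac{\epsilon}{C_2s\sqrt{k\ell}}\Big\}.
$$

Choose $\mathcal S'\subset\mathcal S$ of size at most $(3/\delta)^k$ such that each $a\in\mathcal S$ has some $a'\in\mathcal S'$ with $\|\Pi(a-a')\|\le\delta r$. Take $a'=a$ for $a\in\mathcal S'$. Then $|f(a)-f(a')|\le2\xi$. We build a ladder on $\mathcal S'$, always measuring gaps from $\max_{\mathcal S}f$. Implication (5) remains valid under this convention.

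A *chain* is a list $p_1,\dots,p_m$ maintained as follows. To insert $a$, run binary search with the tests of Lemma 3(i). If some test gives a tie, stop and leave the list unchanged. Otherwise put $a$ in the position found. An inserted action has been tested against each of its new neighbors. Hence, while all tests are correct,
$$
f(p_i)-f(p_{i+1})>s/4. \tag{12}
$$

**A sweep.** The following procedure turns one ladder on $\mathcal S'$ into another.

*Step 1.* Start with an empty chain and an empty list $h_1,h_2,\dots$ of tied differences. In terms of their current contents, define
$$
\mathcal U=\Big\{V_0^{1/2}u+\sum_jc_jh_j+\sum_i\beta_i(p_i-p_{i+1}):\ \|u\|\le1,\ \|c\|\le\gamma,\ \|\beta\|_\infty\le\eta\Big\}.
$$
Visit the actions in nondecreasing order of their old rung index. While the current action $a$ has no chain element $p$ with $a-p\in\mathcal U$, try to insert $a$. If the attempt ends in a tie with $p$, append $a-p$ to the list. Once $a-p\in\mathcal U$ for some $p$, record $p(a)=p$ and the coefficient vector $c(a)$ of one such representation.

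*Step 2.* Let $N$ be the final length of the list, and pad each $c(a)$ with zeros. With fresh comparisons, form estimates $\hat y_j$ of $f(h_j)$ by Lemma 3(ii), with $\nu=\lceil C\ell\rceil$. Put $\Lambda=\gamma\sqrt N$. The *offset* $o(a)$ is $\sum_jc_j(a)\hat y_j$, clipped to $[-\Lambda s,\Lambda s]$.

*Step 3.* If $p(a)$ is element $i$ of the final chain, put $a$ in the cell indexed by $(i,\lfloor o(a)/(\eta is)\rfloor)$. Represent each nonempty cell by its first visited action. Insert the representatives into a new, initially empty chain, which becomes the new list of rungs. Assign each cell to its representative if that action became a rung, and otherwise to the rung with which it tied.

**Counting comparisons.** The counts below hold whether or not the tests are correct. The ellipsoid
$$
\Big\{x:\ x^\top\Big(V_0+\gamma^2\sum_jh_jh_j^\top\Big)^{-1}x\le1\Big\}
$$
is the image of a unit ball under $(u,w)\mapsto V_0^{1/2}u+\gamma\sum_jw_jh_j$, so it lies in $\mathcal U$. Every appended difference lies outside $\mathcal U$. Lemma 2 therefore gives $N\le Ck\ell/\gamma^2$ and $\Lambda\le C\sqrt{k\ell}$. In particular, Step 1 terminates.

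To bound the final length $m$ of the chain in Step 1, split it into pairs $(p_1,p_2),(p_3,p_4),\dots$. Order the pairs by the time their later member was inserted, and call their differences $z_1,z_2,\dots$.

Just before pair $j$ was completed, its earlier member was in the chain, so $z_j\notin\mathcal U$. Each previously completed pair was adjacent at that time, because it is adjacent in the final chain. Thus $\mathcal U$ contained the ellipsoid of $V_0+\eta^2\sum_{i<j}z_iz_i^\top$. Lemma 2, with $\eta$ in place of $\gamma$, gives $m\le Ck\ell$.

The number of cells, and hence of new rungs, is at most
$$
\sum_{i=1}^m\Big(2+\frac{2\Lambda}{\eta i}\Big)\le Ck\ell .
$$

We run $\lceil\log_2(2/\delta)\rceil=O(\ell)$ sweeps. Each insertion uses $O(\ell)$ tests, and the total number of tests is bounded by a polynomial in $k\ell$. With $O(\ell\sigma^2/s^2)$ comparisons per test, all tests are correct with probability at least $1-\delta/2$. Including Step 2, the total number of comparisons is at most
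$$
C\ell\cdot\frac{k\ell}{\gamma^2}\cdot\ell^2\frac{\sigma^2}{s^2}\le C\ell^5\Big(k+\frac{\sigma^2k^2}{\epsilon^2}\Big).
$$

**Accuracy of the offsets.** Condition on the history before Step 2, and suppose all tests so far were correct. Then $|f(h_j)|\le s$ and $\|c(a)\|_1\le\Lambda$. So $|\sum_jc_j(a)f(h_j)|\le\Lambda s$, and clipping can only reduce the error.

The unclipped offset has bias at most $C2^{-\nu}\sigma\Lambda\le\epsilon$ and variance proxy $\gamma^2s^2\le\epsilon^2/(C_2^2k\ell)$. Take a union bound over $\mathcal S'$ and over the sweeps. Outside a further event of probability $\delta/2$,
$$
\Big|o(a)-\sum_jc_j(a)f(h_j)\Big|\le2\epsilon\qquad\text{for all }a\text{ and all sweeps}. \tag{13}
$$

**Accuracy of a sweep.** Suppose that all tests are correct, that (13) holds, and that the old ladder is $R$-accurate. Fix $a\in\mathcal S'$ and put $\bar g=2g(a)+3R$.

By (5), every action visited no later than $a$ has gap at most $\bar g$. Through the visit to $a$, therefore,
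$$
\sum_i|f(p_i)-f(p_{i+1})|\le\bar g,
$$
because the sum telescopes by (12). For every $b$ visited no later than $a$, the recorded representation of $b-p(b)$ gives
$$
|f(b)-f(p(b))-o(b)|\le\eta\bar g+4\xi+2\epsilon. \tag{14}
$$

Now let $b$ represent the cell of $a$, so that $p(a)=p(b)=p_i$ in the final chain. The action $p_i$ was visited no later than $a$, so (12) gives $(i-1)s/4\le g(p_i)\le\bar g$. Hence
$$
|o(a)-o(b)|\le\eta is\le4\eta\bar g+\eta s .
$$
Apply (14) to both $a$ and $b$. The new rung $q$ of their cell satisfies $|f(q)-f(b)|\le s$, so
$$
|f(a)-f(q)|\le6\eta\bar g+8\xi+6\epsilon=\tfrac13g(a)+\tfrac12R+8\xi+6\epsilon .
$$
A sweep thus replaces $R$ by $R/2+8\xi+6\epsilon$.

A ladder with one rung is $2r\|\theta\|$-accurate. Starting from it, the sweeps reach accuracy $\delta r\|\theta\|+16\xi+12\epsilon\le17\xi+12\epsilon$. Finally, assign each $a\in\mathcal S$ the rung of $a'$. This adds at most $2\xi+2\xi/3$ to the accuracy parameter. ∎

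## 4 Tight lower bounds

The upper bound is sharp for every spectrum, with no logarithmic factor on the lower side.

**Theorem 2.** *For every $\Sigma_0\succ0$ and all $r,\sigma,T$, there is a compact $\mathcal A\subset r\mathbb B_2^d$ on which every policy has $\operatorname{Regret}(T)\ge c\Psi$ under the prior $\mathcal N(0,\Sigma_0)$.*

Two special cases show what the formula says.

**Corollary 2.** *If $\Sigma_0$ is a multiple of the identity, the optimal regret on the hardest action set is, up to a factor $CL^7$,*
$$
\min\Big\{Tr\sqrt{\operatorname{tr}\Sigma_0},\ \ \sigma d\sqrt T+dr\sqrt{\operatorname{tr}\Sigma_0}\Big\}.
$$

*Proof.* For the lower bound, evaluate (3) at $\lambda=r\tau_1$ and at $\lambda=\min\{r\tau_1,\sigma\sqrt{d/T}\}$. For the upper bound, use Corollary 1 and the trivial bound $2T\epsilon_0$. ∎

**Corollary 3.** *Let $r=\tau_1=1$, $\tau_2=\dots=\tau_d=1/d$, $T=d^2$ and $\sigma=d^{-2}$. On some action set, every comparison policy has regret at least $cd$. With numerical rewards, (2) gives regret $\tilde O(\sqrt d)$.*

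*Proof.* Evaluate (3) at $\lambda=1/d$. ∎

The term $dr\tau_1$ in Corollary 1 is therefore a real cost of comparison feedback.

We next remove the prior. Let $\operatorname{Regret}^\pi_\theta(T)$ be the regret of a policy $\pi$ at a fixed $\theta$, and define
$$
\mathcal M=\sup_{\mathcal A\subset r\mathbb B_2^d}\ \inf_\pi\ \sup_{r\|\theta\|\le B}\operatorname{Regret}^\pi_\theta(T),
$$
$$
\Phi=\min\Big\{BT,\ \ \sigma d\sqrt T+dB+\min\big\{B^{1/3}(\sigma dT)^{2/3},\ d^2B\big\}\Big\}.
$$

**Theorem 3.** *There is a numerical constant $d_0$ such that, for all $d\ge d_0$ and all $B,\sigma,T$,*
$$
\frac{c\,\Phi}{\log^2d}\le\mathcal M\le CL^5\,\Phi .
$$

We prove Theorems 2 and 3 in the appendices. The hard instance consists of one isolated action and a ball of other actions. Until the player finds a good direction in the ball, the isolated action wins its comparisons, whether its advantage is small or large. Exploring the ball is necessary in the first case and expensive in the second. This trade-off resembles apple tasting (Helmbold et al., 2000).

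## 5 Generalization to log-concave priors

The second bound of Corollary 1 needs neither Gaussianity nor strong log-concavity.

**Theorem 4.** *Let $\theta$ have any log-concave prior, and let $\Sigma_0=\mathbb E[\theta\theta^\top]$. For every compact $\mathcal A\subset r\mathbb B_2^d$, there is a policy with*
$$
\operatorname{Regret}(T)\le CL^7\Big(\sigma d\sqrt T+dr\sqrt{\operatorname{tr}\Sigma_0}\Big).
$$

*Proof.* We may assume $\Sigma_0\ne0$, and we define the scales from its eigenvalues as before. The proof of Corollary 1 gives $\Psi\le C(\sigma d\sqrt T+d\epsilon_0)$. Section 2.1 used Gaussianity only in the second case of Section 2.1.2. We avoid that case by changing the cuts.

If $\lambda_j>\sigma$, discard nothing. Then $\Delta_j=0$ and $n_{j+1}\le32d$, so the next phase contributes at most $CL^5d\epsilon_0$ to term (I).

If $\lambda_j\le\sigma$, use $G_j=2R_j+\epsilon_j\sqrt{T/n_j}$. Then $n_jG_j\le CL\epsilon_j\sqrt{n_jT}\le CL\sigma d\sqrt T$. This replaces (8) in Section 2.1.1 and in (11). Summing in (10) finishes the proof. ∎

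The assumptions on the prior cannot be dropped. Take $B=d^2\sigma$ and $T=d^4$. Theorem 4 gives regret $\tilde O(d^3\sigma)$ for every known log-concave prior with $r^2\operatorname{tr}\Sigma_0\le B^2$. Appendix B.1 exhibits two such priors, on one action set, for which every policy has regret at least $cd^4\sigma/\log^2d$ under at least one of them. So no single policy attains the bound for both priors, and no policy attains it for their equal mixture.

## 6 Conclusions

Under a log-concave prior, diffusiveness contributes only an additive burn-in, even when each observation is a single comparison. For centered Gaussian priors, (3) describes the optimal regret on the hardest action set at every horizon. Without a prior, the burn-in can be larger by a factor of $d$.

Our results assume a fixed action set and a known noise law, and we have not optimized the powers of $\log T$. The policy uses elimination over a net that may be exponentially large. Whether an efficient variant of Thompson sampling attains the same bounds remains open.

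## Impact Statement

This paper is theoretical. Its results may inform the design of systems that learn from pairwise preferences.

## Appendix A. Proof of Theorem 2

Like Rusmevichientong and Tsitsiklis (2010), we use a Gaussian parameter and a ball of actions. Let $v\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq\lambda^2I$, and put
$$
\epsilon^2=\operatorname{tr}\Gamma,\qquad D=\epsilon^2/\lambda^2,\qquad n=D(1+\sigma^2/\lambda^2).
$$
An action $x$ in the unit ball has value $v^\top x$. Histories include the policy's internal randomness.

**Lemma 4.** *There is a numerical constant $C_3$ for which the following hold.*

*(i) On the unit ball, every policy has regret at least $c\,\epsilon\min\{T,n\}$.*

*(ii) Add an action $a_0$ of unknown value $b$. Suppose $D\ge C_3$ and $\epsilon\ge C_3\sigma\log D$. For every policy, with regret averaged over $v$, at least one of the following holds:*

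- *the regret is at least $c\,b\min\{T,n\}$ for every $b\ge\epsilon/4$;*
- *the regret is at least $c\,T\epsilon$ for every $b\in[\epsilon/4,\epsilon/2]$.*

*When $D\ge C_3$, these bounds hold even if regret is counted only on the event $\|v\|\le2\epsilon$.*

*Proof.* Let $\mu_t$ be the posterior mean of $v$ given the history $H_t$. Both noise laws satisfy
$$
\mathrm{KL}\big(\mathrm{Ber}(F(z))\,\|\,\mathrm{Ber}(F(z'))\big)\le(z-z')^2/2 .
$$
For Gaussian noise this is data processing. For logistic noise it holds because $\log(1+e^z)$ has second derivative at most $1/4$.

By (F1), the difference of two ball values has posterior variance at most $4\lambda^2$. Given any history, a comparison of two ball actions therefore has mutual information with $v$ at most
$$
\min\{\log2,\ 2\lambda^2/\sigma^2\}\le\frac3{1+\sigma^2/\lambda^2}.
$$
The Donsker–Varadhan inequality gives $\|\mathbb E_Qv\|^2\le2\lambda^2\,\mathrm{KL}(Q\,\|\,\mathcal N(0,\Gamma))$ for every law $Q$. Let $t_*$ be a bounded stopping time by which at most $N$ such comparisons have been made, and no other information about $v$ has been received. The chain rule gives
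$$
\mathbb E\|\mu_{t_*}\|^2\le2\lambda^2I(v;H_{t_*})\le6\epsilon^2N/n. \tag{15}
$$
We also use $\operatorname{Var}(\|v\|^2)=2\operatorname{tr}(\Gamma^2)\le2\epsilon^4/D$.

*Part (i).* Jensen's inequality, applied to the coordinatewise absolute values of $v$, gives $\mathbb E\|v\|\ge\sqrt{2/\pi}\,\epsilon$. For $0\le t\le n/24$, (15) shows that round $t$ has regret at least $\mathbb E\|v\|-\mathbb E\|\mu_t\|\ge\epsilon/4$. By Cauchy–Schwarz and Chebyshev's inequality, the event $\|v\|>2\epsilon$ accounts for at most $\epsilon/\sqrt D$ of this. Sum over these rounds.

*Part (ii).* Consider a *reference run* in which $a_0$ always beats ball actions. Couple it to the run for each $b$ by sharing $v$, the noise and the policy's randomness. Call a round *active* if it uses a ball action. Set
$$
N=\min\{\lfloor2^{-14}n\rfloor,\ \lceil T/2\rceil\}\ge c\min\{T,n\},
$$
and stop the reference run after $N$ active rounds or at time $T$. Let $\mathcal G$ be the event that

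- $3\epsilon/4\le\|v\|\le2\epsilon$;
- every ball action $x$ played in the stopped run has $v^\top x\le\epsilon/8$;
- the noise in every active round of the stopped run satisfies $\sigma|W|<\epsilon/8$.

We bound the probability that each condition fails, using $N\le n\le2D^2$. The first fails with probability $O(1/D)$.

For the second, Doob's inequality and (15) show that $\|\mu_t\|$ exceeds $\epsilon/16$ before stopping with probability at most $1536N/n\le1/8$. By (F1), some played action has $(v-\mu_t)^\top x>\epsilon/16$ with probability at most $2Ne^{-D/512}$.

The third fails with probability at most $2Ne^{-\epsilon/(16\sigma)}$. Hence $\mathbb P(\mathcal G)\ge1/2$ for $C_3$ large enough.

On $\mathcal G$, the run for every $b\ge\epsilon/4$ agrees with the stopped reference run. If $\mathcal G$ occurs together with $N$ active rounds with probability at least $1/4$, the first alternative holds, because each of those rounds costs at least $(b-\epsilon/8)/2\ge b/4$.

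Otherwise, with probability at least $1/4$, $\mathcal G$ occurs with fewer than $N$ active rounds. The policy then plays $(a_0,a_0)$ at least $T/2$ times. For $b\le\epsilon/2$, each such round costs at least $\epsilon/4$, which gives the second alternative. ∎

We now prove Theorem 2. Diagonalize $\Sigma_0$, and let $\mathcal R$ be the supremum over action sets of the optimal Bayesian regret. It suffices to show, for each $\lambda\le r\tau_1$, that $\mathcal R$ is at least a constant times the minimum in (3).

Put $r_i=\min\{r,\lambda/\tau_i\}$ and $v_i=r_i\theta_i$. The ellipsoid $\{(r_ix_i)_i:\|x\|\le1\}$ lies in $r\mathbb B_2^d$, and Lemma 4(i) gives
$$
\mathcal R\ge c\,\epsilon_\lambda\min\{T,n_\lambda\}. \tag{16}
$$
This suffices if $n_\lambda\ge T$, so assume $n_\lambda<T$.

*The case $\lambda\le\sigma$.* By continuity, some $\lambda'\le\lambda$ has $n_{\lambda'}=T$. Then
$$
T\epsilon_{\lambda'}=\epsilon_{\lambda'}\sqrt{n_{\lambda'}T}\ge\sigma d_{\lambda'}\sqrt T\ge\sigma d_\lambda\sqrt T\ge\epsilon_\lambda\sqrt{n_\lambda T/2},
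$$
so (16) at $\lambda'$ suffices.

*The case $\lambda>\sigma$.* Let $G=\min\{r\tau_1,\epsilon_\lambda\sqrt{T/n_\lambda}\}$. The minimum in (3) is at most $n_\lambda(\epsilon_\lambda+G)$. In view of (16), we need only show $\mathcal R\ge cn_\lambda G$ when $G>\epsilon_\lambda$.

If $d_\lambda$ is below a numerical constant, then $n_\lambda G\le2d_\lambda r\tau_1\le Cr\tau_1$, and (16) at scale $r\tau_1$ suffices.

Otherwise use the ellipsoid in coordinates $2,\dots,d$, together with $a_0=(G/\tau_1)e_1$. The value of $a_0$ is $b\sim\mathcal N(0,G^2)$, independent of $v=(v_2,\dots,v_d)$. Here $D=d_\lambda-1$ and $\epsilon=\lambda\sqrt D\ge\sigma\sqrt D$, so Lemma 4(ii) applies. Both $n/n_\lambda$ and $\epsilon/\epsilon_\lambda$ lie in $[1/2,1]$.

The event $b\ge G$ has constant probability, and the event $b\in[\epsilon/4,\epsilon/2]$ has probability at least $c\epsilon/G$. Every policy therefore has Bayesian regret at least
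$$
c\min\{nG,\ T\epsilon^2/G\}\ge c\,n_\lambda G. \qquad∎
$$

## Appendix B. Proof of Theorem 3

### B.1 The lower bound

Take $\mathcal A=\{re_1\}\cup\{a:a_1=0,\ \|a\|\le r\}$, and write $r\theta=(b,v)$. Let $v$ be an isotropic Gaussian vector with $\mathbb E\|v\|^2=\epsilon^2$, where $\epsilon\le B/4$. Then $D=d-1$ and $n=D+\sigma^2D^2/\epsilon^2$. If $0\le b\le B/2$ and $\|v\|\le2\epsilon$, then $r\|\theta\|\le B$. So Lemma 4 gives lower bounds on $\mathcal M$.

When $b=0$, the isolated action is equivalent to the center of the ball. Part (i), with $\epsilon=B/4$ and with $\epsilon=\min\{B/4,\sigma D/\sqrt T\}$, gives
$$
\mathcal M\ge c\min\{BT,dB\},\qquad\mathcal M\ge c\min\{BT,\sigma d\sqrt T\}. \tag{17}
$$
Part (ii), with the two values $b=B/2$ and $b=\epsilon/2$, gives
$$
\mathcal M\ge c\min\{B\sigma^2d^2/\epsilon^2,\ T\epsilon\}\qquad\text{for }C_3\sigma\log d\le\epsilon\le B/4. \tag{18}
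$$

Let $Q=\min\{B^{1/3}(\sigma dT)^{2/3},d^2B\}$ and $\epsilon^\circ=(\sigma^2d^2B/T)^{1/3}$. If the interval in (18) is nonempty, choose its point nearest to $\epsilon^\circ$. This gives $\mathcal M\ge c\min\{BT,Q\}/\log^2d$.

If the interval is empty, then $B\le C\sigma\log d$, and
$$
Q\le\big(B^{1/3}(\sigma dT)^{2/3}\big)^{3/4}(d^2B)^{1/4}=d\sqrt{\sigma BT}\le C\sigma d\sqrt{T\log d}.
$$
The same conclusion then follows from (17). Together with (17), it proves the lower bound.

For the example in Section 5, take $\epsilon=C_3\sigma\log d$. The two priors fix $b=B/2$ and $b=\epsilon/2$, respectively, and share the Gaussian law of $v$. Both are log-concave. By Lemma 4(ii), every policy incurs at least the right side of (18) under one of them.

### B.2 The upper bound

Every policy has regret at most $2BT$, so we may assume $T\ge d$. Passing to a finite $r/T$-net costs at most $B$. Set
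$$
\epsilon_*=\max\{\sigma d/\sqrt T,\ B/T\},\qquad\Pi=I,\qquad\delta=1/(20T).
$$
For every $\epsilon\ge\epsilon_*$, Lemma 1 gives a $2\epsilon$-accurate ladder with probability at least $1-\delta$, using at most $CL^5(d+\sigma^2d^2/\epsilon^2)$ rounds. We give two policies.

*One ladder.* Build a ladder with $\epsilon=\max\{\epsilon_*,\epsilon^\circ\}$, and then play its top rung. By (4), the regret is at most
$$
CL^5B\Big(d+\frac{\sigma^2d^2}{\epsilon^2}\Big)+2T\epsilon+CB\le CL^5\Big(\sigma d\sqrt T+dB+B^{1/3}(\sigma dT)^{2/3}\Big).
$$

*Successive ladders.* If $\epsilon_*>\sigma/12$, build one ladder at $\epsilon_*$ and then play its top rung. The regret is at most $CL^5d^2B+2T\epsilon_*$.

Otherwise, run a phase for each $j\ge0$ such that $\varepsilon_j:=2^{-j}\sigma/12\ge\epsilon_*$. In phase $j$, build a ladder at $\varepsilon_j$ on the remaining actions. Test each of its other $O(dL)$ rungs against $q_1$ by Lemma 3(i), with $s=12\varepsilon_j$ and total failure probability $\delta$. Discard the actions whose rung is declared worse. After the last phase, play its top rung.

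Suppose that all ladders are accurate and all tests are correct. By (4), the rung of an optimal action has gap at most $2\varepsilon_j<s/4$, so it is kept. Every kept rung is within $12\varepsilon_j$ of $q_1$. By (6), every kept action has gap at most $24\varepsilon_j$.

Phase $0$ costs at most $CL^5d^2B$. Phase $j+1$ costs at most $CL^5\sigma^2d^2/\varepsilon_j$, and these terms sum to at most $CL^5\sigma d\sqrt T$. The remaining rounds cost at most $4T\epsilon_*$. Failures have probability $O(L/T)$ and contribute $O(LB)$.

The second policy therefore has regret at most $CL^5(\sigma d\sqrt T+d^2B)$. Choosing the policy with the smaller bound proves the theorem. ∎
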